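# Untying Positive Features for Linear Attention: Sharp Rates for Distillation within Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention is often distilled into linear attention by applying one entrywise nonnegative feature map to both queries and keys. The degrees-of-freedom guarantee of Nishikawa, Higuchi and Suzuki (2025) concerns a query and a key drawn independently from a pooled distribution. Their training losses concern pairs from the *same sequence*. We determine how much of the guarantee survives for such pairs.

We consider tokens of norm $\sqrt d$ and divide the attention kernel by its diagonal value. With $M$ features, the optimal within-sequence $L^2$ error, in the worst case over the dimension $d$ and the data, is $\Theta((\log M)^{-4})$ when queries and keys share a nonnegative map. It is $\Theta(M^{-1/3})$ when they use separate nonnegative maps, and $\Theta(M^{-1/2})$ when signs are allowed. Thus accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-1/4}))$ tied features, but only $\Theta(\varepsilon^{-3})$ untied ones. The lower bounds cover arbitrary learned maps and use sequences with at most two distinct tokens, each serving as both query and key. The exponential gap also holds for normalized attention weights.

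## 1 Introduction

Linear attention replaces the kernel $\exp(q^\top k/\sqrt d)$ by an inner product of $M$-dimensional features (Katharopoulos et al., 2020). The features are usually taken to be nonnegative, so that the attention weights remain probabilities. The standard example is the Positive Random Feature (PRF) map of Choromanski et al. (2021).

Nishikawa et al. (2025) propose to choose $M$ from the degrees of freedom (DoF) of the token distribution $\rho$. They bound the kernel error in $L^2(\rho\otimes\rho)$, and estimate the DoF from tokens pooled over many sequences. They then train one PRF map, shared by queries and keys, with an $L^2$ loss or a softmax loss. Both losses compare a query only with the keys of its own sequence.

Tokens of one sequence can be far more similar than independent tokens, so the theorem and the losses look at different pairs. Also, a single sequence can have much smaller DoF than the pool. This suggests a natural strengthening:

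> *Does a polynomial feature bound hold for the within-sequence losses, at least when every sequence has few degrees of freedom?*

We show that it does not, for any nonnegative map shared by queries and keys. We also show that it does once the two maps are allowed to differ. Our results are for tokens of norm $\sqrt d$, with the kernel divided by its diagonal value.

- **Tied maps have rate $(\log M)^{-4}$.** We construct sequences with DoF at most two on which every shared nonnegative map has error at least $c(\log M)^{-4}-Cd^{-1/2}$. This holds for the kernel and for the attention weights. A data-independent construction attains $O((\log M)^{-4})$ in every dimension.
- **Untied maps have rate $M^{-1/3}$.** Two data-independent nonnegative maps attain kernel error $O(M^{-1/3})$. When $d\ge CM^{2/3}$, no learned pair of nonnegative maps improves this order in the worst case.
- **Per-sequence DoF give an upper bound.** When each token is its own query and key, the attention error of either construction is at most its kernel rate times a multiple of the average DoF of one sequence.

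**Other related works.** The DoF analysis goes back to Bach (2017). Sernau et al. (2024) find the variance-optimal sampling density for independent inputs. Likhosherstov et al. (2023) optimize parametric families of positive features, including families with different query and key maps.

Two recent lower bounds are closest to ours. Otsuka et al. (2026) determine the minimax error of unbiased random features for the exponential kernel, with signs allowed. In our normalization their rate is $M^{-1/2}$. Opazo (2026) shows that a head with a nonnegative kernel needs exponentially many features to solve a minimum-inner-product task on all three-token inputs. Neither result separates tied from untied maps, or signed from nonnegative coordinates. Our bounds make both separations, for average error, and they allow biased and data-dependent features.

In matrix terms, we compare approximate completely positive rank with approximate nonnegative rank. Abbasi et al. (2020) bound the former from above in terms of the matrix size and the $\ell_1$ norms of a factorization.

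Several of our tools have classical sources. Applying Bochner's formula to the logarithm of a positive function is the method of Cheng and Yau (1975) and Li and Yau (1986). Our constructions use coordinated sampling (Broder, 1997; Holenstein, 2007). Spreading a vector over many logarithmic scales is the idea behind the embezzling states of van Dam and Hayden (2003). The untied lower bound uses a truncated square-function estimate in the spirit of Burkholder (1966).

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\mathbb S_d=\{x\in\mathbb R^d:\|x\|^2=d\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All maps are measurable, and $d,M,L\ge2$ throughout.

## 2 Positive Linear Attention and its Within-Sequence Error

**Kernel and features.** Define
$$K(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\sqrt d}\Big).$$
On $\mathbb S_d$ this is $\exp(x^\top y/\sqrt d)$ divided by the constant $e^{\sqrt d}$, so it yields the usual attention weights.

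An approximation with $M$ features has the form $\widehat K(x,y)=\Phi(x)^\top\Psi(y)$, where $\Phi$ and $\Psi$ take values in $\mathbb R^M$. We call it

- *signed* if there is no further restriction;
- *untied positive* if all coordinates of $\Phi$ and $\Psi$ are nonnegative;
- *tied positive* if, in addition, $\Phi=\Psi$.

PRFs with learned nodes and learned nonnegative weights are tied positive.

**Within-sequence errors.** A data distribution $\mathcal D$ is a law of queries $q_1,\dots,q_L$ and keys $k_1,\dots,k_L$ in $\mathbb S_d$. Let $\alpha_l$ and $\widehat\alpha_l$ be the probability vectors proportional to $(K(q_l,k_j))_{j\in[L]}$ and $(\widehat K(q_l,k_j))_{j\in[L]}$. We set
$$\mathrm{Err}_{\mathcal D}(\widehat K)^2=\mathbb E\,\frac1{L^2}\sum_{l,j}\big(K(q_l,k_j)-\widehat K(q_l,k_j)\big)^2,\qquad \mathrm{TV}_{\mathcal D}(\widehat K)=\mathbb E\,\frac1L\sum_l\frac12\|\alpha_l-\widehat\alpha_l\|_1 .$$
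We use $\mathrm{TV}$ only for positive features. A row on which $\widehat K$ vanishes is assigned error one.

Up to normalization, $\mathrm{Err}^2$ is the expected $L^2$ loss of Nishikawa et al. By Pinsker's inequality, the softmax loss exceeds its value at $\widehat K=K$ by at least $2\,\mathrm{TV}^2$. As in their layerwise losses, no causal mask is applied.

**Per-sequence degrees of freedom.** For a sequence with $q_l=k_l=x_l$, let $\Gamma=[K(x_l,x_j)]_{l,j}$ and
$$\widetilde N_\lambda=\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-1},\qquad\lambda>0 .$$
This is the statistic of Nishikawa et al., computed for the normalized kernel on a single sequence.

**Two-token distributions.** Let $\pi$ be a symmetric law of a pair $(X,Y)$ in $\mathbb S_d$. The distribution $\mathcal D_\pi$ first draws $(X,Y)\sim\pi$. It then sets $q_l=k_l$ equal to $X$ or $Y$ by independent fair coins. Every such sequence has $\widetilde N_\lambda\le2$ for all $\lambda$. With $\beta=(L-1)/(2L)\in[1/4,1/2]$, we have
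$$\mathrm{Err}_{\mathcal D_\pi}(\widehat K)^2=\beta\,\|K-\widehat K\|_{L^2(\pi)}^2+(1-\beta)\,\mathbb E\big(1-\widehat K(X,X)\big)^2. \tag{1}$$

## 3 Optimal Rates for Distillation within Sequences

### 3.1 Theoretical Background: Independent Queries and Keys

The integral operator of $K$ has trace one. The approximation theorem of Nishikawa et al., in the form proved in their appendix, therefore gives $L^2(\rho\otimes\rho)$ error $\varepsilon$ with $O(\varepsilon^{-3}\log(1/\varepsilon))$ PRFs. The sampling density of Sernau et al. (2024) gives the following known improvement.

**Proposition 1.** *For every law $\rho$ on $\mathbb S_d$, some tied positive $\widehat K$ satisfies $\|K-\widehat K\|_{L^2(\rho\otimes\rho)}\le M^{-1/2}$.*

*Proof.* Let $p_x$ be the density of $\mathcal N(2d^{-1/4}x,I)$, so that $K(x,y)=\int\sqrt{p_xp_y}$. Draw $z_1,\dots,z_M$ independently from $\bar p=\int p_x\,\rho(dx)$, and put $\Phi_m(x)=\big(p_x(z_m)/(M\bar p(z_m))\big)^{1/2}$. The resulting kernel is unbiased. Its variance is at most $M^{-1}\int p_xp_y/\bar p$, whose average over $\rho\otimes\rho$ is $1/M$. ∎

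Signed random Fourier features attain $O(M^{-1/2})$ for every law of pairs, independent or not (Rahimi and Recht, 2007). We now show that positive features behave differently.

### 3.2 Tied Features Converge Only at a Logarithmic Rate

The obstruction is that a positive function can be close to an eigenfunction of the Laplacian, with nonzero eigenvalue, only if its values span many orders of magnitude.

**Lemma 2.** *Let $\mathcal X$ be a compact Riemannian manifold without boundary, possibly disconnected, with nonnegative Ricci curvature. Let $f>0$ be smooth, with $\max f/\min f\le e^W$ for some $W\ge1$. Then*
$$\|\Delta f+f\|_{L^2}\ \ge\ \frac{\|f\|_{L^2}}{4W^2}.$$

The constant does not depend on the dimension. This leads to our main lower bound.

**Theorem 3.** *For every $d$ and $L$ there is a two-token distribution $\mathcal D^\ast$ such that, for every $M$ and every tied positive $\widehat K$ with $M$ features,*
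$$\min\big\{\mathrm{Err}_{\mathcal D^\ast}(\widehat K),\ \mathrm{TV}_{\mathcal D^\ast}(\widehat K)\big\}\ \ge\ \frac{c}{(\log M)^4}-\frac{C}{\sqrt d}.$$

Both results are proved in Appendix A. In $\mathcal D^\ast$, the second token is obtained from the first by running Brownian motion on the sphere for time $t\in\{1,2\}$, and the kernel is then close to $e^{-t}$. A tied map can reproduce this decay only if its Laplace spectrum concentrates near one. With $M$ coordinates, however, its relevant values span only $O(\log M)$ orders of magnitude.

### 3.3 Optimal Positive Features via Coordinated Sampling

The next theorem shows that the exponent four is exact, and that untying the maps restores a polynomial rate.

**Theorem 4.** *For every $d$ and $M$ there are random feature maps, whose law depends only on $d$ and $M$, such that*
$$\sup_{x,y\in\mathbb R^d}\Big(\mathbb E\big(\widehat K(x,y)-K(x,y)\big)^2\Big)^{1/2}\le\varepsilon_M$$
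*in each of the following cases:*

*(i) $\widehat K$ is tied positive and $\varepsilon_M=C(\log M)^{-4}$;*

*(ii) $\widehat K$ is untied positive and $\varepsilon_M=CM^{-1/3}$.*

**Corollary 5.** *In both cases, $\mathbb E\,\mathrm{Err}_{\mathcal D}(\widehat K)\le\varepsilon_M$ for every $\mathcal D$. If $q_l=k_l$ for all $l$ under $\mathcal D$, then for every $\lambda>0$,*
$$\mathbb E\,\mathrm{TV}_{\mathcal D}(\widehat K)\le(1+\lambda)\,\mathbb E_{\mathcal D}[\widetilde N_\lambda]\;\varepsilon_M .$$

The proofs are in Appendix B. The second bound involves neither the pooled DoF nor any further factor of $L$ or $d$.

### 3.4 The Rate for Untied Features Cannot Be Improved

**Theorem 6.** *Fix $M$ and $L$.*

*(i) If $d\ge CM^{2/3}$, there is a two-token distribution $\mathcal D$ on which every untied positive $\widehat K$ with $M$ features has $\mathrm{Err}_{\mathcal D}(\widehat K)\ge cM^{-1/3}$.*

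*(ii) If $d\ge6M$, there is a two-token distribution $\mathcal D$ on which every signed $\widehat K$ with $M$ features has $\mathrm{Err}_{\mathcal D}(\widehat K)\ge cM^{-1/2}$.*

The proof is in Appendix C. Item (ii) is the familiar rank obstruction and is included for comparison.

Item (i) combines two requirements. Distant tokens must have inner product $O(\varepsilon)$, so only about $\varepsilon M$ nonnegative features can be active on a cluster of nearby tokens. Resolving one cluster to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ active features.

Taking the worst case over $d$ and $\mathcal D$, we obtain the following picture.

| Features | Optimal within-sequence $L^2$ error | Features needed for error $\varepsilon$ |
|---|---|---|
| Signed | $\Theta(M^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Untied positive | $\Theta(M^{-1/3})$ | $\Theta(\varepsilon^{-3})$ |
| Tied positive | $\Theta((\log M)^{-4})$ | $\exp(\Theta(\varepsilon^{-1/4}))$ |

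The exponential gap already appears on the single distribution $\mathcal D^\ast$. Let $\varepsilon$ be small and $d\ge\varepsilon^{-2}$.

- Error $\varepsilon$ on independent pooled tokens is attained with $\lceil\varepsilon^{-2}\rceil$ tied positive features.
- Error $\varepsilon$ within sequences, in either $\mathrm{Err}$ or $\mathrm{TV}$, takes $\exp(\Theta(\varepsilon^{-1/4}))$ tied positive features.
- The same within-sequence error is attained with $O(\varepsilon^{-3})$ untied positive features.

## 4 Conclusion

We determined the worst-case rates of positive linear attention when a query is compared with the keys of its own sequence. The polynomial guarantee for independent tokens does not extend to this setting for any shared nonnegative feature map, however it is trained, even if every sequence has DoF at most two. Separate query and key maps reduce the cost from exponential to cubic, and the cubic cost is optimal for the kernel error.

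**Limitation and Future Work.** The constants in our lower bounds are small, and we make no claim about head sizes such as 64 or 128. The constructions control the number of features, but not the time needed to evaluate them. Theorem 3 uses tokens that serve as both queries and keys. Some overlap is necessary, since tying is no restriction when the two supports are disjoint. Our lower bounds for positive features concern nonnegative coordinates, and do not cover signed features whose inner products happen to be nonnegative. We leave open the optimal dependence on $\widetilde N_\lambda$ in Corollary 5, and whether Theorem 6(i) also holds for attention weights.

---

# Appendix

## A Proofs of Lemma 2 and Theorem 3

### A.1 Proof of Lemma 2

Scale $f$ so that $u=\log f$ takes values in $[-W,0]$. In this proof, $\mathbb E$ denotes expectation under the probability measure proportional to $f^2\,d\mathrm{vol}$. The operator $\mathcal A=\Delta+2\nabla u\cdot\nabla$ satisfies
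$$\mathbb E[\varphi\,\mathcal A\psi]=-\mathbb E[\nabla\varphi\cdot\nabla\psi] \tag{2}$$
for all smooth $\varphi,\psi$. Define
$$g=|\nabla u|^2,\qquad r=\frac{\Delta f+f}{f}=\Delta u+g+1,\qquad b=\mathcal Au=g-1+r .$$
Let $\delta=(\mathbb Er^2)^{1/2}=\|\Delta f+f\|_{L^2}/\|f\|_{L^2}$ and $a=(\mathbb Eb^2)^{1/2}$. Suppose for contradiction that $\delta<1/(4W^2)$.

*Lower bound on $a$.* By (2), $\mathbb Eb=0$. Hence $\mathbb Eg=1-\mathbb Er\ge3/4$. By (2) again,
$$\mathbb Eg=-\mathbb E[(u+W/2)\,b]\le Wa/2 .$$
Therefore $a^2\ge9/(4W^2)$.

*Upper bound on $a$.* Bochner's formula states that
$$\tfrac12\Delta g=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u+\mathrm{Ric}(\nabla u,\nabla u).$$
Since $\Delta u=r-g-1$ and $\mathrm{Ric}\ge0$, it gives $\mathcal Ag\ge2\nabla u\cdot\nabla r$. Multiply by $-u\ge0$, take expectations, and apply (2) on both sides:
$$-\mathbb E[gb]\ \ge\ -\mathbb E[\nabla(u^2)\cdot\nabla r]=\mathbb E[r\,\mathcal A(u^2)]=2\,\mathbb E[rub]+2\,\mathbb E[rg].$$
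Substituting $g=1+b-r$ and using $|1+2u|\le2W$, we get
$$a^2\le-\mathbb E[(1+2u)\,rb]-2\,\mathbb Er+2\delta^2\le2W\delta a+2\delta+2\delta^2 .$$
Since $2W\delta a\le a^2/2+2W^2\delta^2$, it follows that
$$a^2\le8W^2\delta^2+4\delta\le\frac{3}{2W^2}.$$
This contradicts the lower bound. ∎

### A.2 The Hard Distribution

Give $\mathbb S_d$ the round metric of squared radius $(d-1)\sqrt d$. Linear functions are then eigenfunctions of its Laplacian $\Delta$ with eigenvalue $-d^{-1/2}$. Let $(X_t)$ be the diffusion with generator $\Delta$, started from the uniform law.

Let $\pi^\ast$ be the law of $(X_0,X_J)$, where $J$ is independent and uniform on $\{1,2\}$. This law is symmetric by reversibility. We set $\mathcal D^\ast=\mathcal D_{\pi^\ast}$.

**Lemma 7.** *For $0\le t\le2$, we have $\mathbb E|K(X_0,X_t)-e^{-t}|\le6/\sqrt d$.*

*Proof.* Condition on $X_0$, and put $h(y)=X_0^\top y/d$ and $T=\sqrt d\,(1-h)\ge0$. Then $K(X_0,y)=e^{-T(y)}$, and
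$$\Delta T=1-\frac T{\sqrt d},\qquad|\nabla T|^2=\frac{d\,(1-h^2)}{(d-1)\sqrt d}\le\frac{2T}{d-1}.$$
By Itô's formula,
$$T(X_t)=t-d^{-1/2}\int_0^tT(X_s)\,ds+Z_t,$$
where $Z$ is a martingale with $\mathbb EZ_t^2=2\int_0^t\mathbb E|\nabla T(X_s)|^2ds$. Thus $\mathbb ET(X_s)\le s$, and $\mathbb EZ_t^2\le2t^2/(d-1)\le4t^2/d$. We conclude that $\mathbb E|T(X_t)-t|\le(t^2/2+2t)/\sqrt d$. Finally, $s\mapsto e^{-s}$ is 1-Lipschitz on $[0,\infty)$. ∎

**Lemma 8.** *Let $\bar\Phi:\mathbb S_d\to[0,\infty)^M$ satisfy $\|\bar\Phi(x)\|=1$ for all $x$, and let $\bar K(x,y)=\bar\Phi(x)^\top\bar\Phi(y)$. Then*
$$\mathbb E_{\pi^\ast}|\bar K-K|\ge c(\log M)^{-4}-3/\sqrt d .$$

*Proof.* Expand the coordinates of $\bar\Phi$ in eigenfunctions of $-\Delta$. This gives a probability measure $\nu$ on $[0,\infty)$ with
$$\kappa(t):=\mathbb E\bar K(X_0,X_t)=\sum_m\langle\bar\Phi_m,e^{t\Delta}\bar\Phi_m\rangle=\int e^{-ts}\,\nu(ds).$$
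Tying is used here: for two different maps, $\nu$ could be a signed measure.

Let $\eta=\max_{t\in\{1,2\}}|\kappa(t)-e^{-t}|$. Lemma 7 gives $\eta\le2\,\mathbb E_{\pi^\ast}|\bar K-K|+6/\sqrt d$. It therefore suffices to prove $\eta\ge c(\log M)^{-4}$. We may assume $\eta\le1/50$. By appending zero coordinates and adjusting $c$, we may also assume that $M$ exceeds any fixed constant.

First,
$$\int(e^{-s}-e^{-1})^2\,\nu(ds)=\big(\kappa(2)-e^{-2}\big)-2e^{-1}\big(\kappa(1)-e^{-1}\big)\le2\eta .$$
The mean value theorem gives $|1-s|e^{-s}\le e\,|e^{-s}-e^{-1}|$ for $s\ge0$. Hence
$$\sum_m\|(\Delta+1)e^{\Delta}\bar\Phi_m\|_{L^2}^2=\int(1-s)^2e^{-2s}\,\nu(ds)\le2e^2\eta. \tag{3}$$

Let $\mathcal X=\mathbb S_d\times[M]$, where each copy of the sphere has mass one, and define
$$f(x,m)=(e^\Delta\bar\Phi_m)(x)+1/M .$$
This function is smooth and takes values in $[1/M,\,1+1/M]$. Also $\|f\|_{L^2}^2\ge\kappa(2)\ge1/9$. By (3), $\|\Delta f+f\|_{L^2}\le e\sqrt{2\eta}+M^{-1/2}$. Lemma 2 with $W=\log(M+1)$ now gives
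$$e\sqrt{2\eta}+M^{-1/2}\ge\frac1{12\log^2(M+1)} .$$
For large $M$, the term $M^{-1/2}$ is at most half of the right side, and the claim follows. ∎

### A.3 Proof of Theorem 3

Let $\widehat K(x,y)=\Phi(x)^\top\Phi(y)$ be tied positive. Put $\bar\Phi=\Phi/\|\Phi\|$, with $\bar\Phi=e_1$ wherever $\Phi=0$. By Lemma 8, it suffices to bound $\mathbb E_{\pi^\ast}|\bar K-K|$ by a constant multiple of each error.

*Kernel error.* We have $\widehat K(x,y)=\bar K(x,y)\big(\widehat K(x,x)\widehat K(y,y)\big)^{1/2}$ and $0\le\bar K\le1$. A geometric mean lies between its two arguments, so
$$|\bar K(x,y)-\widehat K(x,y)|\le|1-\widehat K(x,x)|+|1-\widehat K(y,y)| .$$
Together with (1), this yields $\mathbb E_{\pi^\ast}|\bar K-K|\le(2+2\sqrt2)\,\mathrm{Err}_{\mathcal D^\ast}(\widehat K)$.

*Attention error.* Let $n_X$ and $n_Y$ count the positions assigned to $X$ and $Y$. The event $\mathcal E=\{n_X,n_Y\ge L/4\}$ is independent of $(X,Y)$. It has probability at least $1/2$, by Chebyshev's inequality for $L\ge8$ and by direct computation for $2\le L\le7$.

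On $\mathcal E$, let $\zeta$ be the larger of the total variation errors of the rows with queries $X$ and $Y$. The average row error is at least $\zeta/4$. We claim that
$$|\bar K(X,Y)-K(X,Y)|\le96\,\zeta. \tag{4}$$

This is trivial if $\zeta>1/8$. Otherwise $\Phi(X)$ and $\Phi(Y)$ are nonzero. Put $o_X=\widehat K(X,Y)/\widehat K(X,X)$ and $s=n_Y/n_X\in[1/3,3]$. The total weights that query $X$ gives to the $Y$-positions, under $K$ and $\widehat K$, are
$$P=\frac{sK(X,Y)}{1+sK(X,Y)}\le\frac34,\qquad\widehat P=\frac{s\,o_X}{1+s\,o_X}\le P+\zeta\le\frac78 .$$
Therefore
$$|o_X-K(X,Y)|=\frac{|\widehat P-P|}{s(1-P)(1-\widehat P)}\le96\,\zeta .$$
The same bound holds for $o_Y=\widehat K(X,Y)/\widehat K(Y,Y)$. Since $\bar K(X,Y)=\sqrt{o_Xo_Y}$, (4) follows.

Taking expectations gives $\mathbb E_{\pi^\ast}|\bar K-K|\le768\,\mathrm{TV}_{\mathcal D^\ast}(\widehat K)$. ∎

## B Proofs of Theorem 4 and Corollary 5

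The zero map has error at most one. After enlarging $C$, we may thus assume that $M$ exceeds any fixed constant.

### B.1 A Common Construction

For a parameter $\gamma\in(0,1]$, let $p_x$ be the density of $\mathcal N(2\sqrt\gamma\,d^{-1/4}x,\,I_d)$. Fix $x,y$ and write
$$T=\frac{\|x-y\|^2}{2\sqrt d},\qquad\xi(z)=\log\frac{p_y(z)}{p_x(z)} .$$
Completing the square shows that $\sqrt{p_xp_y}$ is $e^{-\gamma T}$ times the unit-covariance Gaussian density centered midway between the two means. Under that density,
$$\xi\sim\mathcal N(0,8\gamma T). \tag{5}$$

Let $w_1,w_2\ge0$ be bounded functions with compact support in $[0,\infty)$, and put $F_i(r)=r^{-1/2}w_i(-\log r)$ for $r>0$. Note that $F_i(r)=0$ for $r>1$.

Let $\theta=M^{-1/3}$. Let $\Xi_1,\dots,\Xi_M$ be independent Poisson processes on $\mathbb R^d\times(0,\infty)$ with intensity $\theta\,dz\,dv$. Define
$$\Phi_m(x)=\frac1{\sqrt{M\theta}}\sum_{(z,v)\in\Xi_m}F_1\Big(\frac v{p_x(z)}\Big),\qquad\Psi_m(y)=\frac1{\sqrt{M\theta}}\sum_{(z,v)\in\Xi_m}F_2\Big(\frac v{p_y(z)}\Big).$$
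Almost surely all these sums are finite, because $\sup_{\|x\|\le R}p_x$ is integrable for every $R$. The features are nonnegative, and they are tied when $w_1=w_2$.

For $i,j\in\{0,1,2\}$, not both zero, set
$$\mu_{ij}=\iint F_1\big(v/p_x(z)\big)^i\,F_2\big(v/p_y(z)\big)^j\,dv\,dz,$$
where a factor with exponent zero is omitted. The substitution $u=\log(p_x(z)/v)$ gives
$$\mu_{11}=\int\sqrt{p_xp_y}\;H(\xi)\,dz,\qquad H(\xi):=\int w_1(u)\,w_2(u+\xi)\,du. \tag{6}$$

**Lemma 9.** *Let $1\le\Lambda\le M^{1/3}$. Suppose that $\mu_{02}\le M^{1/3}$ and that all other $\mu_{ij}$ are at most $\Lambda$. Then*
$$\big(\mathbb E(\widehat K(x,y)-\mu_{11})^2\big)^{1/2}\le4\Lambda^2M^{-1/3}.$$

*Proof.* Let $U$ and $V$ be the two sums over $\Xi_1$, without the normalizing factor. By Campbell's formula, their joint cumulant of order $(i,j)$ is $\theta\mu_{ij}\le1$. In particular,
$$\mathbb E\widehat K(x,y)=\mathbb E[UV]/\theta=\mu_{11}+\theta\mu_{10}\mu_{01}.$$

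The moment $\mathbb E[U^2V^2]$ is a sum of products of cumulants over the 15 partitions of its four factors. In each product, the block containing the first $U$ contributes at most $\theta\Lambda$, and every other block contributes at most one. Hence
$$\operatorname{Var}\widehat K(x,y)\le\frac{\mathbb E[U^2V^2]}{M\theta^2}\le\frac{15\Lambda}{M\theta}.$$
The mean squared error is thus at most $(\Lambda^4+15\Lambda)M^{-2/3}\le16\Lambda^4M^{-2/3}$. ∎

### B.2 Proof of Theorem 4(i)

Fix a smooth $w_0\ge0$ with support in $[0,1]$ and $\int w_0^2=1$. Let $W=(\log M)/20\ge1$, and take
$$w_1(u)=w_2(u)=W^{-1/2}w_0(u/W).$$
Then $F_1=F_2\le Ce^{W/2}$. The regions $\{v\le p_x(z)\}$ and $\{v\le p_y(z)\}$ have volume one, so every $\mu_{ij}$ is at most $Ce^{2W}=CM^{1/10}$. By Lemma 9, $\widehat K(x,y)$ is within $CM^{-2/15}$ of $\mu_{11}$ in root mean square.

It remains to bound the bias. Let $\omega$ have density $|\int w_0(u)e^{-i\omega u}du|^2/(2\pi)$. All its moments are finite, and Plancherel's theorem gives $H(\xi)=\mathbb E_\omega e^{i\omega\xi/W}$. By (5) and (6),
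$$\mu_{11}=\mathbb E_\omega e^{-ST},\qquad S=\gamma\,(1+4\omega^2/W^2).$$

Choose $\gamma=(1+4\,\mathbb E\omega^2/W^2)^{-1}$. Then $\mathbb ES=1$ and $\operatorname{Var}S\le CW^{-4}$. For large $M$ we also have $S\ge\gamma\ge1/2$. The linear term of the Taylor expansion at $S=1$ has mean zero, so
$$|\mu_{11}-e^{-T}|\le\tfrac12T^2e^{-T/2}\operatorname{Var}S\le CW^{-4}.$$
Since $K(x,y)=e^{-T}$, the total error is at most $C(\log M)^{-4}$. ∎

### B.3 Proof of Theorem 4(ii)

Take $\gamma=1$, $W=\log M$, $w_1=2\cdot\mathbf 1_{[0,1]}$ and $w_2=\mathbf 1_{[1/2,W]}$.

*Bias.* For every $\xi$,
$$0\le H(\xi)\le2\min\{1,\max\{0,\tfrac12+\xi\}\},$$
with equality on the right when $|\xi|\le W-1$. Thus $(H(\xi)+H(-\xi))/2$ always lies in $[0,1]$, and it equals one when $|\xi|\le W-1$.

The law (5) is symmetric, and $\sqrt{p_xp_y}\le e^{-|\xi|/2}(p_x+p_y)$. Therefore (6) gives
$$|\mu_{11}-K(x,y)|\le\int_{|\xi|>W-1}\sqrt{p_xp_y}\,dz\le2\sqrt{e/M}.$$

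*Moments.* We have $\mu_{01}=\int F_2\le2$ and $\mu_{02}=\int F_2^2\le\log M$. For $i\in\{1,2\}$ we have $F_1^i\le4e\,\mathbf 1_{[1/e,1]}$, which gives $\mu_{i0}\le4e$ and $\mu_{i1}\le8e$. Finally, $F_2(r)^2\le1/r$ gives
$$\mu_{i2}\le4e\int\!\!\int_{p_x(z)/e}^{p_x(z)}\frac{p_y(z)}{v}\,dv\,dz=4e .$$
Lemma 9 applies with $\Lambda=8e$, and the total error is at most $CM^{-1/3}$. ∎

### B.4 Proof of Corollary 5

The first claim follows from Fubini's theorem and Jensen's inequality.

For the second, fix a sequence and let $Z_l=\sum_j\Gamma_{lj}\ge1$. The triangle inequality gives
$$\tfrac12\|\alpha_l-\widehat\alpha_l\|_1\le Z_l^{-1}\sum_j|K(x_l,x_j)-\widehat K(x_l,x_j)| .$$
This also holds for a vanishing row, where both sides equal one. The average row error therefore has expectation at most $\varepsilon_M\sum_lZ_l^{-1}$.

Let $\nu_l$ be the spectral measure of $\Gamma$ at the basis vector $e_l$. Since $\Gamma_{ll}=1$, the measure $s\,\nu_l(ds)$ is a probability measure. Its mean is $\sum_j\Gamma_{lj}^2\le Z_l$. By Jensen's inequality,
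$$[\Gamma(\Gamma+\lambda I)^{-1}]_{ll}=\int\frac{s\,\nu_l(ds)}{s+\lambda}\ge\frac1{Z_l+\lambda}\ge\frac1{(1+\lambda)Z_l}.$$
Summing over $l$ gives $\sum_lZ_l^{-1}\le(1+\lambda)\widetilde N_\lambda$. Averaging over $\mathcal D$ finishes the proof. ∎

## C Proof of Theorem 6

### C.1 The Hard Distribution

Let $n$ be a positive integer with $d\ge3n$. For $h\in[n]$ and $s\in\{\pm1\}^{2n}$, define the token
$$x(h,s)=d^{1/4}\Big((\sqrt d-1)^{1/2}e_h,\ \frac{s}{\sqrt{2n}},\ 0\Big)\in\mathbb S_d ,$$
where $e_h\in\mathbb R^n$. Two tokens with the same $h$ have kernel value $\exp(s^\top s'/(2n)-1)$. Two tokens with different $h$ have kernel value at most $e^{1-\sqrt d}\le d^{-1/2}$.

Draw $(h,s)$ uniformly, together with a uniform ordering of the $2n$ sign coordinates. Let $Q_j$ be the subcube of tokens that agree with $x(h,s)$ in $h$ and in the first $j$ coordinates of this ordering. Let $Q=Q_J$, where $J$ is independent and uniform on $\{0,\dots,n-1\}$. The number $k=2n-J$ of free coordinates of $Q$ lies between $n$ and $2n$.

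We use two laws of pairs:

- $\pi_0=\rho\otimes\rho$, where $\rho$ is uniform on all the tokens;
- $\pi_1$, which draws $Q$ and then two independent uniform tokens of $Q$.

Let $\mathcal D=\mathcal D_{(\pi_0+\pi_1)/2}$ and $\varepsilon=\max_{i\in\{0,1\}}\|K-\widehat K\|_{L^2(\pi_i)}$. By (1), $\mathrm{Err}_{\mathcal D}(\widehat K)\ge\varepsilon/3$.

### C.2 A Rank Inequality on Each Subcube

Fix $Q$. Write $\mathbb E_Q$ for the uniform average over $Q$, and $\tilde s\in\{\pm1\}^k$ for the free coordinates. Define
$$a_m=\mathbb E_Q\Phi_m,\qquad u_m=\mathbb E_Q[\Phi_m\tilde s],\qquad b_m=\mathbb E_Q\Psi_m,\qquad v_m=\mathbb E_Q[\Psi_m\tilde s].$$
Averaging over two independent tokens of $Q$ gives
$$\mathbb E_{Q\times Q}[\widehat K\,\tilde s\tilde s'^\top]=\sum_mu_mv_m^\top,\qquad\mathbb E_{Q\times Q}[K\,\tilde s\tilde s'^\top]=\sigma I_k,$$
where
$$\sigma=e^{J/(2n)-1}\sinh\Big(\frac1{2n}\Big)\cosh^{k-1}\Big(\frac1{2n}\Big)\ge\frac1{6n}.$$

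The functions $\tilde s_i\tilde s'_{i'}$ are orthonormal on $Q\times Q$. By Bessel's inequality, the two matrices differ in Frobenius norm by at most $\varepsilon_Q:=\|K-\widehat K\|_{L^2(Q\times Q)}$. Moreover, $\mathbb E\varepsilon_Q\le\varepsilon$. Taking the trace against any orthogonal projection $\Pi$ of $\mathbb R^k$, we obtain
$$\frac{\operatorname{rank}\Pi}{6n}\le\sum_mv_m^\top\Pi u_m+\sqrt{2n}\,\varepsilon_Q. \tag{7}$$

*Proof of item (ii).* Take $n=2M$, and let $\Pi$ project onto the orthogonal complement of $u_1,\dots,u_M$. Its rank is at least $n/2$. Averaging (7) gives $1/12\le\sqrt{2n}\,\varepsilon$. ∎

### C.3 Proof of Item (i)

Take $n=\lceil(2304M)^{2/3}\rceil$. We show that $\varepsilon\ge1/(24\sqrt{2n})$, so we may assume $\varepsilon\le n^{-1/2}$.

**Step 1: the total feature mass is small.** We have
$$\sum_m\mathbb E_\rho\Phi_m\,\mathbb E_\rho\Psi_m=\mathbb E_{\pi_0}\widehat K\le\frac1n+\frac1{\sqrt d}+\varepsilon\le\frac3{\sqrt n}.$$
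By nonnegativity, an index whose term is zero contributes nothing to $\widehat K$ on these tokens, so we discard it. Rescale each remaining pair $(\Phi_m,\Psi_m)$, keeping its product fixed, so that the two means are equal. By the Cauchy–Schwarz inequality,
$$\sum_m\mathbb E_\rho\Phi_m=\sum_m\mathbb E_\rho\Psi_m\le A:=(3M/\sqrt n)^{1/2}. \tag{8}$$

**Step 2: features that are small on $Q$ have small linear parts.** We claim that for every $r>0$,
$$\mathbb E\big[\|u_m\|^2\,\mathbf 1\{a_m\le r\}\big]\le8r\,\mathbb E_\rho\Phi_m. \tag{9}$$

Let $a^{(j)}$ and $u^{(j)}$ denote $a_m$ and $u_m$ computed on $Q_j$. Given $Q_j$, we have $a^{(j+1)}=a^{(j)}\pm u^{(j)}_i$, with a uniform free coordinate $i$ and a fair sign. Nonnegativity of $\Phi_m$ gives $|u_i^{(j)}|\le a^{(j)}$.

Let $\psi(t)=t^2$ on $[0,2r]$ and $\psi(t)=4rt-4r^2$ for $t>2r$. This function is convex, and $0\le\psi(t)\le4rt$. If $a^{(j)}\le r$, then every possible value of $a^{(j+1)}$ lies in $[0,2r]$, where $\psi$ is quadratic. Using Jensen's inequality in the remaining case, we get
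$$\mathbb E\big[\psi(a^{(j+1)})-\psi(a^{(j)})\,\big|\,Q_j\big]\ge\frac{\|u^{(j)}\|^2}{2n}\,\mathbf 1\{a^{(j)}\le r\}.$$
Take expectations and sum over $j=0,\dots,n-1$. The left side telescopes to at most $\mathbb E\psi(a^{(n)})\le4r\,\mathbb E_\rho\Phi_m$. The right side sums to half of the left side of (9). This proves (9). The same argument applies to $v_m$, $b_m$ and $\Psi_m$.

**Step 3: remove the large features.** Let $\Pi$ project onto the orthogonal complement of
$$\{u_m:a_m>r\}\cup\{v_m:b_m>r\}.$$
By Markov's inequality and (8), the expected number of these vectors is at most $2A/r$. Hence $\mathbb E\operatorname{rank}\Pi\ge n-2A/r$.

The term $v_m^\top\Pi u_m$ vanishes unless both $a_m\le r$ and $b_m\le r$. In that case it is at most $(\|u_m\|^2+\|v_m\|^2)/2$. Averaging (7) and using (8) and (9), we obtain
$$\frac{n-2A/r}{6n}\le8rA+\sqrt{2n}\,\varepsilon .$$
With $r=4A/n$, this becomes
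$$\frac1{12}\le\frac{96M}{n^{3/2}}+\sqrt{2n}\,\varepsilon\le\frac1{24}+\sqrt{2n}\,\varepsilon .$$
Thus $\varepsilon\ge1/(24\sqrt{2n})\ge cM^{-1/3}$. The requirement $d\ge3n$ holds when $d\ge CM^{2/3}$. ∎
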